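\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\emp}{\mathrm{emp}}
\newcommand{\Pemp}{\mathrm{Pemp}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\one}{\mathbf 1}

\title{Which Algorithms Benefit from Independence?\\ Sample Complexity of Label-Invariant and Low-Order Algorithms on Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A product distribution on $[k]^n$ can be learned within total variation distance $\eps$ from $O(nk/\eps^2)$ samples. Lin showed that the empirical distribution, which underlies Empirical Risk Minimization (ERM), needs $\Omega(k^n/\eps^2)$. We extend this lower bound from one algorithm to two large classes that contain it, with matching upper bounds. First, algorithms that are invariant under relabeling the domain need $(\frac1{2\pi}-o(1))k^n/\eps^2$ samples on one explicit product distribution, and the constant is optimal. Second, suppose an algorithm outputs a sum of terms that each depend on at most $r$ samples; ERM has $r=1$. The optimal sample complexity at constant accuracy is then $(1+k/r)^{\Theta(n/r)}$, up to a factor polynomial in $r$. For fixed $k$, polynomially many samples therefore suffice exactly when $r=\Omega(\sqrt{n/\log n})$. For fixed $k$ and $r$ we determine the exact exponent.
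\end{abstract}

\section{Introduction}
Independence can reduce the cost of learning enormously. Guo, Huang, Tang and Zhang \cite{GHTZ} proved that an $n$-dimensional product distribution with $k$ values per coordinate can be learned from $O(nk/\eps^2)$ samples by multiplying the empirical marginals. Lin \cite{Lin} proved that the ordinary empirical distribution needs $\Omega(k^n/\eps^2)$ samples, and concluded that an algorithm has to be tailored to product distributions in order to profit from them.

That theorem concerns a single algorithm. Its hard instance is the uniform distribution, which an algorithm can learn by ignoring the data. It leaves open whether a general-purpose improvement of ERM could close the gap.

\paragraph{Examples of algorithms that resemble ERM}
The empirical distribution has two features that many estimators share. First, it treats the points of the domain as unstructured labels. So do add-constant and Good--Turing estimators, and the estimators that compete with an oracle who knows the multiset of probabilities \cite{OS,VV}.

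Second, it is a sum of terms that each depend on one sample. So is any smoothing of it by a fixed kernel, even a kernel designed around the coordinates. More generally, say that an algorithm has \emph{order $r$} if each term depends on at most $r$ samples. Augmenting the data by splicing pairs of samples has order $2$. The algorithm of \cite{GHTZ} has order $n$.

\paragraph{Contribution of this note}
We study the following question.
\begin{center}
\emph{How far must an algorithm depart from ERM before independence helps it?}
\end{center}
Section~\ref{sec:label} shows that independence does not save even a constant factor for label-invariant algorithms. For small $\eps$, Lin's theorem holds for all of them, with the constant $0.017$ raised to the optimal $\frac1{2\pi}\approx0.159$ and the probability $1-O(k^{-n})$ raised to $1-e^{-\Omega(k^n)}$.

Section~\ref{sec:order} determines the trade-off between order and sample size, from $r=1$ to $r=n$. Every constant order needs exponentially many samples, and we find the exact exponent. On the other hand, order $\lceil\sqrt{nk}\rceil$ already achieves $O(nk/\eps^2)$.

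\section{Distribution Learning}
Let $n,k\ge2$, $T=[k]^n$ and $N=k^n$. Write $\Delta(T)$ for the set of distributions on $T$, and $x^j$ for the $j$th coordinate of $x\in T$. A product distribution has the form $D=p_1\times\dots\times p_n$. A learning algorithm is a map $A:T^m\to\Delta(T)$. It receives $S=(s_1,\dots,s_m)\sim D^m$, and its \emph{error} is $\dTV(A(S),D)$, where
\begin{equation}\label{eq:tv}
\dTV(E,D)=\tfrac12\|E-D\|_1=1-\sum_{y\in T}\min\{E(y),D(y)\}.
\end{equation}
The sample complexity of a class of algorithms is the least $m$ for which some member has error at most $\eps$, with probability at least $1-\delta$, on every product distribution. Logarithms are natural.

\begin{fact}[McDiarmid's inequality]\label{fact:mcd}
If changing one sample changes $f(S)$ by at most $a$, then for $u>0$ each of the events $f\ge\E f+u$ and $f\le\E f-u$ has probability at most $\exp(-2u^2/(ma^2))$.
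\end{fact}

\subsection{Known bounds for ERM, and label-invariant algorithms}\label{sec:erm}
ERM optimizes against $\emp(S)=\frac1m\sum_i\delta_{s_i}$. The $L^1$ Berry--Esseen theorem gives $\E|\mathrm{Bin}(m,p)-mp|\le\sqrt{2mp/\pi}+O(1)$. Hence, for every $D\in\Delta(T)$,
\begin{equation}\label{eq:emp}
\E\,\dTV(\emp(S),D)\le\sqrt{\frac N{2\pi m}}+O\Big(\frac Nm\Big).
\end{equation}
This constant is asymptotically minimax over \emph{arbitrary} distributions \cite{HJW,KOPS}, and the error concentrates by Fact~\ref{fact:mcd} (see \cite{BK}).

Lin's theorem \cite[Theorem 1]{Lin} states that if $D$ is uniform and $m<cN/\eps^2$ with $c<0.017$, then $\emp$ has error above $\eps$ with probability $1-O(1/N)$. Holzman, Moran and Shlimovich \cite{HMS} give a small family of events on which $\emp$ fails under a product distribution. Both lower bounds concern $\emp$ alone.

Call $A$ \emph{label-invariant} if $A(\tau s_1,\dots,\tau s_m)(\tau y)=A(S)(y)$ for every permutation $\tau$ of $T$. This includes every rule that computes the mass of a point from its count and the multiset of all counts.

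\subsection{Known bounds for PERM, and algorithms of order $r$}
Product ERM (PERM) optimizes against $\Pemp(S)$, the product of the $n$ empirical marginals. It needs $O(\frac{nk}{\eps^2}\log\frac1\delta)$ samples, and $\Omega(nk/\eps^2)$ are necessary for any algorithm \cite{GHTZ}. As observed in \cite{HMS}, $\Pemp$ is a V-statistic of order $n$.

For $m\ge r$, we say that $A:T^m\to\Delta(T)$ has \emph{order $r$} if
\[
A(S)=\sum_{I\subseteq[m],\ |I|\le r}A_I(S_I),\qquad S_I=(s_i)_{i\in I},
\]
where the $A_I$ are arbitrary functions with values in $\mathbb R^T$. The terms may be negative and may use the coordinates in any way. The class contains every algorithm whose output probabilities are polynomials of degree $r$ in the counts. It also contains the output law of every generator that produces a point after reading $r$ of the samples, chosen randomly or adaptively.

An \emph{averaging algorithm} of order $r$ is the special case
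\begin{equation}\label{eq:avg}
A(S)=\binom mr^{-1}\sum_{|I|=r}K(S_I)
\end{equation}
with a symmetric kernel $K:T^r\to\Delta(T)$. This is a U-statistic \cite{Hoe}, also known as subagging \cite{BY}. Taking $r=1$ and $K(s)=\delta_s$ gives $\emp$. We write $K(X;y)$ for the entry of $K(X)$ at $y$.

\section{Exponential Sample Complexity of Label-Invariant Algorithms}\label{sec:label}
We first show that no way of post-processing the counts improves on ERM over product distributions, to leading order in the worst case.

\begin{theorem}\label{thm:label}
For every $0<c<\frac1{2\pi}$ there are $\eps_0,\beta,N_0>0$ with the following property. If $0<\eps\le\eps_0$ and $k^n\ge N_0$, there is a product distribution $D$ on $[k]^n$ such that every label-invariant algorithm $A$ with
\[ m\le c\,\frac{k^n}{\eps^2} \]
satisfies $\dTV(A(S),D)>\eps$ with probability at least $1-e^{-\beta k^n}$.
\end{theorem}

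\noindent\textbf{Remark 1.} The constant is optimal. Fix $c>\frac1{2\pi}$, and let $\eps$ be small and $m\ge ck^n/\eps^2$. By \eqref{eq:emp} and Fact~\ref{fact:mcd}, $\emp$ learns every distribution, product or not, with probability $1-e^{-\Omega(k^n)}$.

\medskip\noindent\textbf{Remark 2.} For $A=\emp$, the improved constant and probability follow from standard estimates like those in Section~\ref{sec:erm}. The new statement is that one product distribution is this hard for the whole class.

\medskip
The idea is that a truncated geometric distribution has independent base-$k$ digits. Its probabilities are spread almost evenly over an interval. To an algorithm that cannot read the digits, each probability looks like a separate unknown with a flat prior.

\subsection{Proof of Theorem~\ref{thm:label}}
We use Poisson sampling, as in \cite{Lin}, and a random relabeling, as in \cite{OS,VV}. Let $Z$ be standard normal. Since $\E|Z|=\sqrt{2/\pi}>2\sqrt c$, we can fix a small $v>0$, then a large $b$, and then $\beta>0$, such that
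\begin{equation}\label{eq:beta}
e^{2v\sqrt c}\big(\E e^{-v|Z|}+1/b\big)\le e^{-2\beta}.
\end{equation}
Put $\lambda=c/\eps^2$ and $L=k^{\lfloor n/2\rfloor}$, so that $N^{1/3}\le L\le N^{1/2}$. Define
\[
u(x)=\sum_{j\le n/2}(x^j-1)k^{j-1},\qquad \theta(x)=b\Big(\frac{2u(x)+1}L-1\Big),\qquad D(x)\propto e^{\theta(x)/\sqrt\lambda}.
\]
Since $\theta$ is additive over coordinates, $D$ is a product distribution. The range $\mathcal G$ of $\theta$ consists of the midpoints of $L$ equal subintervals of $[-b,b]$, and each value is taken $N/L$ times. Write $\lambda ND(x)=\mu(\theta(x))$. As $\mathcal G$ is symmetric about $0$,
\begin{equation}\label{eq:mu}
\mu(\theta)=\lambda+\theta\sqrt\lambda+O_b(1)\qquad(\lambda\to\infty).
\end{equation}
The following lemma is proved in Appendix~\ref{app:psi}.

\begin{lemma}\label{lem:psi}
Let $\theta$ be uniform on $\mathcal G$ and let $Y\sim\mathrm{Poisson}(\mu(\theta))$. If $\lambda$ and $L$ are large enough in terms of $v$ and $b$, then
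\[
\Psi:=\E\Big[\sup_{a\in\mathbb R}\E\big[e^{-v|a-\mu(\theta)|/\sqrt\lambda}\,\big|\,Y\big]\Big]\le\E e^{-v|Z|}+1/b .
\]
\end{lemma}

Let $P=\Pr[\dTV(A(S),D)\le\eps]$. By invariance, $A$ has the same success probability $P$ on every relabeling of $D$.

Draw independent copies $(\theta_x,Y_x)$, $x\in T$, of the pair in Lemma~\ref{lem:psi}. List $Y_x$ copies of each $x$ in uniformly random order, and run $A$ on the first $m$ entries. If the list is too short, output the uniform distribution. Let $(a_x)$ be $\lambda N$ times the output.

With probability at least $(N+1)^{-L}$, each value in $\mathcal G$ occurs exactly $N/L$ times among the $\theta_x$, because this is the most likely of at most $(N+1)^L$ histograms. Fix such $(\theta_x)$. Then $\mu(\theta_x)/(\lambda N)$ is a relabeling of $D$, and the list is an i.i.d.\ sample from it of length $\mathrm{Poisson}(\lambda N)$. Since $m\le\lambda N$ and $\lambda N$ is large, the length is at least $m$ with probability at least $1/3$. Using $\eps\sqrt\lambda=\sqrt c$, we get
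\[
\frac P{3(N+1)^L}\le\Pr\Big[\sum_x\frac{|a_x-\mu(\theta_x)|}{\sqrt\lambda}\le2\sqrt c\,N\Big]\le e^{2v\sqrt cN}\,\E\prod_xe^{-v|a_x-\mu(\theta_x)|/\sqrt\lambda}.
\]
Given the list, the $a_x$ are fixed and the $\theta_x$ are independent, each with a law that depends only on $Y_x$. So the last expectation is at most $\Psi^N$. By Lemma~\ref{lem:psi} and \eqref{eq:beta},
\[
P\le3(N+1)^{\sqrt N}e^{-2\beta N}\le e^{-\beta N}
\]
for large $N$. \qed

\section{Sample Complexity of Order-$r$ Algorithms}\label{sec:order}
We now let the algorithm use the coordinates freely, and limit only the number of samples it combines at a time. The governing quantity is
\[ \Lambda=\frac nr\log\Big(1+\frac kr\Big). \]

\begin{theorem}\label{thm:order}
There are absolute constants $c,C>0$ such that the following hold for all $n,k\ge2$, $1\le r\le n$, $m\ge r$, $\eps\in(0,\frac12]$ and $\delta\in(0,1)$.
\begin{enumerate}
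\item[(a)] If $m\le\frac r{15}e^{c\Lambda}$, every algorithm of order $r$ has expected error at least $1-e^{-cr\Lambda}$ on some product distribution.
\item[(b)] If $\Lambda\ge C\log(nk)$ and $m\le e^{c\Lambda}/\eps^2$, then for every averaging algorithm of order $r$ there is a product distribution on which its error exceeds $\eps$ with probability at least $1-2e^{-cr\Lambda}$.
\item[(c)] If $m\ge\frac{r^2}{\eps^2}\big(e^{6\Lambda}+\log\frac1\delta\big)$, an explicit averaging algorithm of order $r$ has error at most $\eps$, with probability at least $1-\delta$, on every product distribution.
\end{enumerate}
\end{theorem}

For fixed $k$ and $r$, the constant in the exponent can be identified. Let $\hat p$ be the empirical distribution of $r$ draws from $p\in\Delta([k])$, let $H$ denote entropy, and put
\[
\rho=\rho(k,r)=\max_p\E\,\KL(\hat p\,\|\,p)=\max_p\big(H(p)-\E H(\hat p)\big).
\]

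\begin{theorem}\label{thm:exact}
Fix $k\ge2$, $r\ge1$ and $\xi>0$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $m\le e^{(\rho/r-\xi)n}$, every algorithm of order $r$ has expected error $1-e^{-\Omega(n)}$ on some product distribution.
\item[(b)] If $m\ge e^{(\rho/r+\xi)n}$, the averaging algorithm \eqref{eq:avg} with $K=\Pemp$ has expected error $O(1/n)$, uniformly over product distributions.
\end{enumerate}
Hence, for all fixed $\eps,\delta\in(0,1)$, the sample complexity of order-$r$ algorithms is $e^{(\rho/r+o(1))n}$.
\end{theorem}

\noindent\textbf{Remark 3.} At constant $\eps$ and $\delta$, Theorem~\ref{thm:order} shows that $\mathrm{poly}(nk)$ samples suffice at order $r$ if and only if $\Lambda=O(\log(nk))$. For fixed $k$ this means $r=\Omega(\sqrt{n/\log n})$. Outside this range, averaging algorithms have sample complexity $(1+k/r)^{\Theta(n/r)}/\eps^2$ at constant $\delta$, which is the order-$r$ form of $k^n/\eps^2$. If $k\le n$ and $r=\lceil\sqrt{nk}\rceil$, then $\Lambda\le1$ and part (c) matches the bound for PERM.

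\medskip\noindent\textbf{Remark 4.} Since $\rho(k,1)=\log k$, no algorithm of order $1$ improves on the base $k$ of ERM. For $k=r=2$ and $p=(\frac12+u,\frac12-u)$, we have $H(p)\le\log2-2u^2$ and $\E H(\hat p)=(\frac12-2u^2)\log2$. So $\rho(2,2)=\frac12\log2$, and order $2$ needs $2^{n/4+o(n)}$ samples. Multiplying the empirical distributions of two halves of the coordinates would need about $2^{n/2}$.

\medskip
A counting argument suggests the value $2^{n/4}$. Two uniform bit strings differ in about $n/2$ places, so splicing them yields about $2^{n/2}$ strings. The $m^2$ pairs can cover the cube only if $m^22^{n/2}\gtrsim2^n$. The proofs must also exclude terms that are biased, that are negative, or that put mass on strings other than splices.

\subsection{Proof of Theorem~\ref{thm:order}}
We first reduce an arbitrary algorithm of order $r$ to a single kernel whose norm does not depend on $m$ or $n$.

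\begin{lemma}\label{lem:kernel}
If $A$ has order $r$, there is $K:T^r\to\mathbb R^T$ with $\|K(X)\|_1\le(2e)^r$ for all $X$, such that for every $D\in\Delta(T)$ and $G\subseteq T$,
\[
1-\E\,\dTV(A(S),D)\le D(T\setminus G)+\E_{X\sim D^r}\sum_{y\in G}\min\Big\{|K(X;y)|,\ \binom mrD(y)\Big\}.
\]
\end{lemma}
\begin{proof}
Average $A$ over the $m!$ orderings of the samples. The result still takes values in $\Delta(T)$, and by convexity its expected error is no larger. It has the form \eqref{eq:avg} with a symmetric, possibly signed, kernel $K$. In particular $F(\nu)=\E_{X\sim\nu^r}K(X)$ is a distribution for every $\nu\in\Delta(T)$.

Given $x_1,\dots,x_r$, let $\nu_J=\frac1{|J|}\sum_{i\in J}\delta_{x_i}$. Then $|J|^rF(\nu_J)$ is the sum of $K(x_{f(1)},\dots,x_{f(r)})$ over all maps $f:[r]\to J$. Inclusion--exclusion keeps only the bijections, which gives the classical polarization identity
\[
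r!\,K(x_1,\dots,x_r)=\sum_{\emptyset\ne J\subseteq[r]}(-1)^{r-|J|}|J|^rF(\nu_J).
\]
Thus $\|K\|_1\le2^rr^r/r!\le(2e)^r$. The claimed inequality follows from \eqref{eq:tv} and \eqref{eq:avg}, because $z\mapsto\min\{z,D(y)\}$ is nondecreasing and subadditive on $[0,\infty)$.
\end{proof}

In each lower bound below, the marginals $p_1,\dots,p_n$ are drawn independently from a prior, and then $X=(x_1,\dots,x_r)\sim D^r$. Given $X$, the $p_j$ remain independent, and the law of $p_j$ depends only on the column $X^j=(x_1^j,\dots,x_r^j)$. A lower bound on the error averaged over the prior holds for at least one $D$.

\paragraph{Part (a).}
We use the following lemma, proved in Appendix~\ref{app:gamma}.

\begin{lemma}\label{lem:gamma}
Let $p\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ on $\Delta([k])$ with $\alpha=\sqrt{r/k}$, and let $z$ consist of $r$ draws from $p$. For an absolute constant $c_0>0$,
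\[
\gamma:=\E\sum_{a\in[k]}\E\big[\sqrt{p(a)}\,\big|\,z\big]^2\le(1+k/r)^{-c_0}.
\]
\end{lemma}

Use this prior, and apply Lemma~\ref{lem:kernel} with $G=T$. Bound the minimum by the geometric mean, and then use Cauchy--Schwarz:
\begin{align*}
1-\E\,\dTV(A(S),D)&\le\binom mr^{1/2}\,\E\sum_y|K(X;y)|^{1/2}\,\E\big[\sqrt{D(y)}\,\big|\,X\big]\\
&\le\Big(\binom mr(2e)^r\,\E\sum_y\E\big[\sqrt{D(y)}\,\big|\,X\big]^2\Big)^{1/2}\le\Big(\Big(\frac{2e^2m}r\Big)^r\gamma^n\Big)^{1/2}.
\end{align*}
The last step factorizes the sum over coordinates and uses $\binom mr\le(em/r)^r$. Since $2e^2<15$ and $\gamma^n\le e^{-c_0r\Lambda}$, part (a) holds for every $c\le c_0/3$.

\paragraph{Part (b).}
Put $c_1=\min\{c_0/6,1/648\}$, $c=c_1/2$ and $\eta=e^{-c_1\Lambda}$. We have $\Lambda\le nk/r^2$ and $\Lambda\le n\log(nk)$. So for large $C$ the hypothesis gives
\begin{equation}\label{eq:large}
(1+r/k)^2/n=O(1/C),\qquad\eta^{-1/4}\ge136r^3.
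\end{equation}
If $m<1/\eta$, part (a) applies with the constant $c_0/3$, and Markov's inequality for $1-\dTV$ gives the claim. Assume from now on that $m\ge1/\eta$.

Let $K$ be the kernel of $A$, and let $R$ be the maximum of its expected error over product distributions. We will show that
\begin{equation}\label{eq:R}
R\ge\frac1{48r^2\sqrt{1+m\eta}}.
\end{equation}
We may assume $R\le1/8$.

\emph{Step 1: a point drawn from $K(X)$ resembles one of the $r$ inputs.} This step follows the idea of fingerprinting arguments \cite{DSSUV}. Take the uniform prior on the simplex. Under it,
\[
q:=\E\sum_ap(a)^2=\frac2{k+1},\qquad\E\sum_ap(a)^3\le\frac6{k^2}.
\]
Draw $Y\sim K(X)$, and draw $Y'\sim D$ independently of $X$ given $D$. Given $D$, the law of $Y$ is $\E A(S)$. Hence the laws of $(D,Y)$ and $(D,Y')$ are within total variation distance $R$.

Let $B_y$ be the set of points that agree with $y$ in more than $n(q+\frac1{9r})$ coordinates. The number of agreements between $x_1$ and $Y'$ is $\mathrm{Bin}(n,q)$. Chernoff's bound, in the form $\Pr[\mathrm{Bin}(n,q)\ge nq+u]\le(1+\frac u{nq})^{-u/2}$, gives
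\[
\E D(B_{Y'})\le\Big(1+\frac k{18r}\Big)^{-n/(18r)}\le e^{-\Lambda/324}\le\eta^2.
\]
Call $y$ \emph{good} for $D$ if $D(B_y)\le\eta$. Then $Y'$ is good with probability at least $1-\eta$.

Define $\sigma(y)=(k+r)\sum_jp_j(y^j)$. The variable $\sigma(Y')$ has mean $nq(k+r)\ge nqr+\frac43n$ and variance at most $6n(1+r/k)^2$. Apply Chebyshev's inequality and \eqref{eq:large}, and pass from $Y'$ to $Y$:
\[
\Pr\big[Y\text{ is good and }\sigma(Y)>nqr+\tfrac{11}9n\big]\ge1-R-\eta-O(1/C).
\]

Let $V$ be the number of pairs $(i,j)$ with $x_i^j=Y^j$. Given $(X,Y)$, the variables $p_j(Y^j)$ are independent with laws $\mathrm{Beta}(u_j,k+r-u_j)$, where $u_j=1+|\{i:x_i^j=Y^j\}|$. So $\sigma(Y)$ has conditional mean $n+V$ and conditional variance at most $n+V$. On the event $V\le nqr+n/9$, Chebyshev's inequality and \eqref{eq:large} show that $\sigma(Y)>nqr+\frac{11}9n$ has conditional probability $O(1/C)$.

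It follows that, with probability at least $3/4$, $Y$ is good and $V>nqr+n/9$. In that case some $x_i$ lies in $B_Y$. By the symmetry of $K$, there is a product distribution $D$ for which
\begin{equation}\label{eq:parent}
\Pr[Y\text{ is good and }x_1\in B_Y\mid D]\ge\frac3{4r}.
\end{equation}

\emph{Step 2: this resemblance forces large fluctuations.} Fix that $D$. Let $F=\E K(X)$ and $\zeta(x;y)=\E[K(X;y)\mid x_1=x]-F(y)$. The next lemma is proved in Appendix~\ref{app:linear}.

\begin{lemma}\label{lem:linear}
Let $e_y=\E|\frac1m\sum_i\zeta(s_i;y)|$. Then
(1) $\E_{x\sim D}\big[|\zeta(x;y)|\one_B(x)\big]\le3e_y\sqrt{1+mD(B)}$ for every $B\subseteq T$; and
(2) $\sum_ye_y\le8rR$.
\end{lemma}

By the lemma, the left side of \eqref{eq:parent} equals
\[
\sum_{y\text{ good}}\E_{x\sim D}\big[(F(y)+\zeta(x;y))\one_{B_y}(x)\big]\le\eta+24rR\sqrt{1+m\eta}.
\]
Since $\eta\le\frac1{4r}$, this proves \eqref{eq:R}.

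\emph{Step 3: concentration.} We have $1/\eta\le m\le\eta^{-1/2}/\eps^2$. So \eqref{eq:R} and \eqref{eq:large} give
\[
R\ge\frac1{68r^2\sqrt{m\eta}}\ge\frac{2r\eta^{-1/4}}{\sqrt m}\ge2\eps.
\]
Each sample appears in a fraction $r/m$ of the terms of \eqref{eq:avg}, so changing it changes the error by at most $r/m$. On a distribution attaining $R$, Fact~\ref{fact:mcd} gives
\[
\Pr[\dTV(A(S),D)\le\eps]\le e^{-mR^2/(2r^2)}\le\exp(-2\eta^{-1/2})\le e^{-cr\Lambda}.
\]
The last step uses $\eta^{-1/2}\ge136r^3\cdot c_1\Lambda/4$.

\paragraph{Part (c).}
The kernel is a balanced, many-parent version of the crossover operation of population genetics \cite{RRS}. Split the coordinates into $h=\lceil n/r\rceil$ groups of size at most $r$. Map each group into $[r]$ by an independent uniformly random injection, and let $\varphi:[n]\to[r]$ be the combined map. Let $K(x_1,\dots,x_r)$ be the law of $(x^1_{\varphi(1)},\dots,x^n_{\varphi(n)})$.

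We need one counting bound. If $I,I'$ are independent uniform $r$-subsets of $[m]$, then $\Pr[J\subseteq I']\le(r/m)^{|J|}$ for each fixed $J$. Summing over nonempty $J\subseteq I$ gives, for $t>0$,
\begin{equation}\label{eq:overlap}
\E\big[t^{|I\cap I'|}\one\{I\cap I'\ne\emptyset\}\big]\le(1+tr/m)^r-1.
\end{equation}

Given $S$, draw $Y,Y'$ independently from $A(S)$, using subsets $I,I'$ and maps $\varphi:[n]\to I$, $\varphi':[n]\to I'$. Let $M=|\{j:\varphi(j)=\varphi'(j)\}|$. Then
\[
1+\E\,\chi^2(A(S)\,\|\,D)=\E\frac{\one\{Y=Y'\}}{D(Y)}\le\E k^M.
\]
Indeed, given the two maps, the middle expectation factorizes over coordinates. Coordinate $j$ contributes $1$ if $\varphi(j)\ne\varphi'(j)$, and the support size of $p_j$ otherwise.

Fix $I,I'$ and $\varphi$. At most $h|I\cap I'|$ coordinates have $\varphi(j)\in I'$. The map $\varphi'$ agrees with $\varphi$ on any given $d$ of them with probability at most $(e/r)^d$. This follows by applying $r(r-1)\cdots(r-\ell+1)\ge(r!)^{\ell/r}\ge(r/e)^\ell$ within each group. Expanding $k^M=\prod_j(1+(k-1)\one\{\varphi(j)=\varphi'(j)\})$ now gives
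\[
\E[k^M\mid I,I']\le t^{|I\cap I'|},\qquad t=(1+ek/r)^h\le e^{6\Lambda}.
\]
Since $m\ge tr^2$, \eqref{eq:overlap} yields $\E\chi^2\le2tr^2/m$. Finally, $\dTV\le\frac12\sqrt{\chi^2}$ and Fact~\ref{fact:mcd} show that, with probability at least $1-\delta$, the error is at most
\[
\frac r{\sqrt{2m}}\Big(\sqrt t+\sqrt{\log(1/\delta)}\Big)\le r\sqrt{\frac{t+\log(1/\delta)}m}\le\eps .
\]
This completes the proof of Theorem~\ref{thm:order}. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
\paragraph{Part (a).}
We build a set $G_D$ that carries almost all the mass of $D$, and whose points can be guessed from $X$ only if they lie in a set of mass about $e^{-\rho n}$.

Choose $p^*\in\Delta([k])$ with full support, and $\kappa\in(0,1)$. Let the prior be $p=p^*$ with probability $1-\kappa$, and uniform on the simplex otherwise. For a column $z$ of $r$ draws from $p$, with empirical distribution $\hat p_z$, put
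\[ f(z,a)=\log\big(\kappa+\hat p_z(a)/p^*(a)\big). \]
We can choose $p^*$ and $\kappa$, independently of $n$, so that
\begin{equation}\label{eq:f}
\E\sum_a\hat p_z(a)f(z,a)\ge\rho-\xi/5,\qquad\E\sum_ap(a)e^{f(z,a)}\le e^{\xi/5}.
\end{equation}
Indeed, as $\kappa\to0$ the two left sides tend to $\E_{p^*}\KL(\hat p\,\|\,p^*)$ and to $1$. By continuity of $H(p)-\E H(\hat p)$, the first limit can be made arbitrarily close to $\rho$.

Next, for each $a\in[k]$ there is a homogeneous polynomial $w(p,a)$ of degree $r$ in $p$ such that
\begin{equation}\label{eq:w}
\E[w(p,a)\mid z]=f(z,a)\qquad\text{for all }z\in[k]^r.
\end{equation}
To see this, write $p^z=\prod_ip(z_i)$. Condition \eqref{eq:w} says that $\E[w(p,a)p^z]=f(z,a)\,\E p^z$ under the prior. Both sides depend only on the histogram of $z$, so there is one linear equation for each monomial of degree $r$. The matrix of this system is the Gram matrix of those monomials. It is invertible, because they are linearly independent on the simplex and the prior has full support. The resulting $w$ is bounded independently of $n$.

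Since $\E[\hat p_z\mid p]=p$, equations \eqref{eq:w} and \eqref{eq:f} give
\begin{equation}\label{eq:dual}
\E\sum_ap(a)w(p,a)=\E\sum_a\hat p_z(a)w(p,a)=\E\sum_a\hat p_z(a)f(z,a)\ge\rho-\xi/5.
\end{equation}
Define
\[
G_D=\Big\{y:\sum_jw(p_j,y^j)\ge n\big(\rho-\tfrac{2\xi}5\big)\Big\},\qquad
Q_X=\Big\{y:\sum_jf(X^j,y^j)\ge n\big(\rho-\tfrac{3\xi}5\big)\Big\}.
\]
Three estimates follow.
\begin{itemize}
\item For $y\sim D$ the pairs $(p_j,y^j)$ are i.i.d. So \eqref{eq:dual} and Hoeffding's inequality give $\E D(T\setminus G_D)\le e^{-\Omega(n)}$.
\item Given $X$ the $p_j$ are independent. So \eqref{eq:w} and Hoeffding's inequality give $\Pr[y\in G_D\mid X]\le e^{-\Omega(n)}$, uniformly over $X$ and $y\notin Q_X$.
\item The second bound in \eqref{eq:f} and Markov's inequality give $\E D(Q_X)\le e^{-n(\rho-4\xi/5)}$.
\end{itemize}
Apply Lemma~\ref{lem:kernel} with $G=G_D$ and average over the prior. Bound the minimum by its first entry for $y\notin Q_X$, and by its second entry for $y\in Q_X$. This gives
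\[
1-\E\,\dTV(A(S),D)\le\big(1+(2e)^r\big)e^{-\Omega(n)}+m^re^{-n(\rho-4\xi/5)}.
\]
The last term is at most $e^{-\xi n/5}$ when $m\le e^{(\rho/r-\xi)n}$.

\paragraph{Part (b).}
We adapt the truncated second-moment proof of the soft-covering lemma (see \cite{Cuff}, and \cite{Ste} for channels with several inputs). Fix a product distribution $D$, and let $y$ range over its support. Let $X\sim D^r$ and $Y\sim K(X)=\Pemp(X)$, so that $Y\sim D$. Put $t=e^{(\rho/r+\xi/2)n}$. For nonempty $J\subseteq[r]$, define
\[
W(X,y)=\frac{K(X;y)}{D(y)},\qquad W_J(X,y)=\E[W(X,y)\mid X_J],\qquad
\widetilde W=W\,\one\{W_J\le t^{|J|}\text{ for all }J\}.
\]

The variable $\log W_J(X,Y)$ is a sum of $n$ independent terms, one per coordinate. The mean of the $j$th term is the mutual information $\MI(X_J^j;Y^j)$. Its second moment is at most $4k$, since $u\log^2u\le1$ on $[0,1]$. By independence and symmetry of the samples, the increments
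\[
\MI(x_\ell^j;Y^j\mid x_1^j,\dots,x_{\ell-1}^j)=\MI(x_r^j;Y^j,x_1^j,\dots,x_{\ell-1}^j)
\]
are nondecreasing in $\ell\in[r]$. Their sum is $\E\,\KL(\hat p_{X^j}\|\,p_j)\le\rho$. Hence $\MI(X_J^j;Y^j)\le|J|\rho/r$. Chebyshev's inequality and a union bound over $J$ show that the truncation removes little mass:
\[
\sum_yD(y)\,\E[W(X,y)-\widetilde W(X,y)]=\Pr\big[W_J(X,Y)>t^{|J|}\text{ for some }J\big]=O(1/n).
\]

Now fix $y$ and two $r$-subsets $I,I'\subseteq[m]$. If they are disjoint, $\widetilde W(S_I,y)$ and $\widetilde W(S_{I'},y)$ are independent. Otherwise, the truncation and $\E W=1$ give
\[
\E\big[\widetilde W(S_I,y)\widetilde W(S_{I'},y)\big]\le\E\Big[\widetilde W(S_I,y)\,\E[W(S_{I'},y)\mid S_{I\cap I'}]\Big]\le t^{|I\cap I'|}.
\]
By \eqref{eq:overlap}, the average of $\widetilde W(S_I,y)$ over $I$ has variance at most $(1+tr/m)^r-1=O(e^{-\xi n/2})$. By the triangle inequality, $\E\|A(S)-D\|_1$ is at most twice the removed mass plus the square root of this bound. This is $O(1/n)$, with constants that depend only on $k$, $r$ and $\xi$. \qed

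\section{Conclusion and Future Directions}
Either of the two features of ERM is enough to force exponential sample complexity on product distributions. To learn from polynomially many samples with $k$ fixed, an algorithm must give up label invariance, and it must also have order $\Omega(\sqrt{n/\log n})$. That order is sufficient.

Two questions remain open. We proved that $1/\eps^2$ multiplies $e^{\Omega(\Lambda)}$ only for averaging algorithms, and we do not know whether signed terms can avoid this when $\eps$ is very small. Also, the exact exponent is established only for fixed $k$ and $r$. Extending it to growing $r$ would locate the transition to polynomial sample complexity more precisely.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:psi}}\label{app:psi}
Let $\theta'$ be uniform on $[-b,b]$, and let $\theta$ be the midpoint of the subinterval that contains it. Let $U$ be independent and uniform on $[0,1)$, and put $W=(Y+U-\lambda)/\sqrt\lambda$. Then $W$ determines $Y$.

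Let $\lambda,L\to\infty$. By \eqref{eq:mu}, $(\mu(\theta)-\lambda)/\sqrt\lambda-\theta'\to0$ uniformly. By the Poisson local limit theorem, the joint density of $(\theta',W)$ converges pointwise to that of $(\theta',\theta'+Z)$, with $Z$ independent of $\theta'$. Scheff\'e's lemma gives convergence in total variation. Since $u\mapsto e^{-v|u|}$ is bounded and Lipschitz,
\[
\Psi\le\sup_g\E\,e^{-v|g(\theta'+Z)-\theta'|}+o(1),
\]
where $g$ ranges over measurable functions.

The event $|\theta'+Z|>b$ has probability at most $\E|Z|/(2b)<1/(2b)$. With $\phi$ the standard normal density, its complement contributes at most
\[
\frac1{2b}\int_{-b}^b\int_{\mathbb R}\phi(w-u)\,e^{-v|g(w)-u|}\,du\,dw\le\sup_a\E e^{-v|Z-a|}=\E e^{-v|Z|}.
\]
The equality holds because, among intervals of a given length, the centered one has the largest Gaussian measure. The lemma follows once the $o(1)$ term is below $1/(2b)$. \qed

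\section{Proof of Lemma~\ref{lem:gamma}}\label{app:gamma}
Given $z$, the variable $p(a)$ is $\mathrm{Beta}(u_a,U-u_a)$, where $u_a=\alpha+|\{i:z_i=a\}|$ and $U=k\alpha+r$. So $\E[\sqrt{p(a)}\mid z]=g(u_a)/g(U)$, where $g(u)=\Gamma(u+\frac12)/\Gamma(u)$. Watson's inequality \cite{Wat} states that
\[
u+\tfrac14\le\frac{\Gamma(u+1)^2}{\Gamma(u+\frac12)^2}\le u+\tfrac1\pi\qquad(u\ge0).
\]
Thus $u^2/(u+\frac1\pi)\le g(u)^2\le u^2/(u+\frac14)$. The function $u^2/(u+\frac14)$ has derivative at most $1$, so
\[
\gamma\le\frac{U+1/\pi}{U^2}\Big(r+\frac{k\alpha^2}{\alpha+1/4}\Big).
\]
Put $x=\sqrt{k/r}=1/\alpha$. Then $k\alpha^2=r$, $U=r(1+x)$ and $1/r\le\min\{1,x^2/2\}$. Substituting,
\[
\frac1\gamma\ge\psi(x):=\Big(1+\frac{x^2}{4+5x}\Big)\Big/\Big(1+\frac{\min\{1,x^2/2\}}{\pi(1+x)}\Big).
\]
We have $\psi(x)>1$ for all $x>0$, because $4+5x<2\pi(1+x)$. So $\log\psi(x)/\log(1+x^2)$ is continuous and positive on $(0,\infty)$. It tends to $\frac14-\frac1{2\pi}>0$ as $x\to0$, and to $\frac12$ as $x\to\infty$. Its infimum $c_0$ is therefore positive. \qed

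\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}
(1) Write $\zeta_i=\zeta(s_i;y)$. These variables are i.i.d.\ with mean zero. Khintchine's inequality \cite{Sza} states that $\E|\sum_i\pm a_i|\ge(\frac12\sum_ia_i^2)^{1/2}$ for independent uniform signs. Inserting such signs increases $\E|\sum_i\zeta_i|$ by a factor of at most $2$, by symmetrization. Applying Cauchy--Schwarz, and then independence and Jensen's inequality, we get
\[
2\sqrt2\,me_y\ge\E\Big(\sum_i\zeta_i^2\Big)^{1/2}\ge\sum_i\E\frac{|\zeta_i|\one_B(s_i)}{\big(1+\sum_{l\ne i}\one_B(s_l)\big)^{1/2}}\ge\frac{m\,\E[|\zeta_1|\one_B(s_1)]}{\sqrt{1+mD(B)}}.
\]

(2) We bound the derivative of a polynomial, as in the polynomial method \cite{NS}. For $t\in[0,1]$, form $S^{(t)}$ by independently keeping each sample with probability $t$ and otherwise redrawing it from $D$. By \eqref{eq:avg}, $P_S(t)=\E[A(S^{(t)})\mid S]-F$ is a vector-valued polynomial in $t$ of degree at most $r$, and
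\[
P_S'(0)=\frac rm\sum_i\zeta(s_i;\cdot).
\]
Since $S^{(t)}\sim D^m$,
\[
\E\|P_S(t)\|_1\le\E\|A(S)-D\|_1+\|D-F\|_1\le4R.
\]
So the real polynomial $f(t)=\E\langle\operatorname{sign}P_S'(0),P_S(t)\rangle$ has degree at most $r$ and satisfies $|f|\le4R$ on $[0,1]$. Markov's inequality for polynomials states that $|f'(0)|\le2r^2\max_{[0,1]}|f|$. Hence $r\sum_ye_y=f'(0)\le8r^2R$. \qed

\end{document}
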